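# Hyperbolic lifts in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every convex polygon has a hyperbolic lift of degree three, and every $n$-dimensional cyclic polytope has one of degree $n+1$, whatever the number of vertices. Dimension alone does not bound the degree in general. Approximating the sextic moment body of the ball in $\mathbb R^{19}$ within $\varepsilon$ requires degree $\Omega(\log^2(1/\varepsilon))$, and there are $N$-vertex polytopes of one fixed dimension that require degree $\Omega(\log^2N)$. The proof smooths an arbitrary lift by a Radon transform and extracts a linear section. We also show that each smooth, positively curved convex body is a limit of lifts of bounded degree, with a bound depending on the body. For the quantum relative entropy cone on real symmetric $n\times n$ matrices, the least such degree is $2n+1$.

## 1 Introduction

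A homogeneous polynomial $p$ of degree $d$ on a finite-dimensional real space $V$ is *hyperbolic* in direction $e$ if $p(e)>0$ and, for every $x$, the roots $\lambda_1(x),\dots,\lambda_d(x)$ of $\lambda\mapsto p(\lambda e-x)$ are real. Its hyperbolicity cone $K$ is the set where all these eigenvalues are nonnegative. A *lift of degree $d$* of a closed convex cone $C$ is a representation

$$C=\overline{\pi(K\cap L)},\tag{1}$$

where $L$ is a subspace and $\pi$ is linear. The dimension of $V$ is unrestricted. Let $\operatorname{hd}(C)$ be the least degree of a lift.

Say that $C_j\to C$ if every point of $C$ is a limit of points of the $C_j$, and all cluster points of sequences $x_j\in C_j$ lie in $C$. The *border degree* $\underline{\operatorname{hd}}(C)$ is the least $d$ for which $C$ is a limit of cones with $\operatorname{hd}\le d$. Either quantity may be infinite. For a compact convex set $P$, both refer to the cone over $\{1\}\times P$.

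Liu [12] proves that sparsification bounds survive lifts and limits, with an explicit bound for hyperbolicity cones and a bound of the same order for every self-concordant barrier. This raises a structural question. Once lifts and limits are allowed, is every cone hyperbolic, with degree controlled by its barrier parameter? Every proper cone has a barrier whose parameter is at most its dimension [10], so the first case to decide is that of polytopes in a fixed dimension.

Let $M$ be the convex hull of the vectors $(v^\alpha)_{1\le|\alpha|\le6}$, where $v$ ranges over the unit ball of $\mathbb R^{19}$. This is a semialgebraic convex body of dimension $D=\binom{25}{6}-1$.

**Theorem 1.1** (Lift degree in fixed dimension)**.**

*(a) Every convex polygon has $\operatorname{hd}=3$. The convex hull of any finite set of at least $n+1$ points on the curve $(t,\dots,t^n)$ has $\operatorname{hd}=n+1$. Every proper three-dimensional cone has border degree at most $3$.*

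*(b) There is an absolute constant $c>0$ such that every compact convex set $P\subset\mathbb R^D$ within Hausdorff distance $\varepsilon\in(0,1)$ of $M$ satisfies*

$$\operatorname{hd}(P)\ge c\log^2(1/\varepsilon).$$

*Consequently $\underline{\operatorname{hd}}(M)=\infty$, and there are $N$-vertex polytopes in $\mathbb R^D$ with $\operatorname{hd}=\Omega(\log^2N)$.*

Thus no function of the dimension or of the barrier parameter bounds the hyperbolic degree. We do not decide the dimensions from $3$ to $D-1$, and we do not know whether the rate in (b) is optimal. Section 5 gives two further classes of finite border degree.

**Comparison with prior bounds.** Semidefinite lifts of generic $N$-gons have size $\Omega(N^{1/4})$ [7]. That proof counts parameters, and part (a) shows that no such bound holds for hyperbolic degree. The degree bounds from chains of faces [16] and from domination coefficients [12, Lemma 4.4] are limited by the dimension.

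For exact semidefinite lifts of semialgebraic sets, Scheiderer proved existence in the plane [17] and failure for moment cones [18]. Helton and Nie [8] treat positively curved boundaries. Our positive results need no semialgebraicity and are uniform in the accuracy. Semidefinite obstructions do not apply directly to (1), since some hyperbolicity cones have no semidefinite lift [14].

Part (a) rests on a theorem of Purbhoo [15]. For (b), we borrow from [18] the idea of expanding a lift near a point where it is smooth. Semialgebraicity gives no smoothness estimates uniform in $\dim V$. We obtain them from the Fourier estimate for plane integrals used by Falconer [2]. The last step makes the algebraic-boundary obstruction of Helton and Vinnikov [9] quantitative, using the integral argument of Newman [19].

## 2 Lifts from total positivity

We recall some facts from [5]. The cone $K$ is convex, and $p$ is hyperbolic, with the same cone, in every direction $e\in\operatorname{int}K$. The eigenvalues relative to $e$ satisfy

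$$D\log p(e)[x]=\sum_i\lambda_i(x),\qquad |x|_e^2:=-D^2\log p(e)[x,x]=\sum_i\lambda_i(x)^2.\tag{2}$$

So $|\cdot|_e$ is a Euclidean seminorm, and $|x|_e<1$ implies $e+x\in\operatorname{int}K$. Its kernel is the lineality space of $K$, along which $p$ is constant. For $a_1,\dots,a_{d-1}\in K$, the linear form $D_{a_1}\cdots D_{a_{d-1}}p$ is nonnegative on $K$.

Each face of $K$ is the hyperbolicity cone of a derivative of $p$ restricted to the span of that face [13]. Hence $K\cap L$ is a hyperbolicity cone of degree at most $d$ in its span, and we may take $L=V$ in (1).

The next lemma is [12, Lemma 4.4], extended to limits.

**Lemma 2.1.** *If $\underline{\operatorname{hd}}(C)\le d$, then every finite list $v_i\in C$ with sum $s$ has coefficients $\mu_i\in[0,1]$ such that*

$$\mu_is-v_i\in C,\qquad \sum_i\mu_i\le d.\tag{3}$$

*Property (3) is preserved by sections, linear isomorphisms and limits.*

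*Proof.* For $u_i\in\operatorname{int}K$, let $\mu_i$ be the largest eigenvalue of $u_i$ relative to $\sum_ju_j$. By (2), all the eigenvalues of all the $u_i$ sum to $d$. Applying $\pi$ gives (3) for lists in $\pi(\operatorname{int}K)$. For a closure or a limit, approximate the list and take a convergent subsequence of coefficients. Sections and isomorphisms are immediate. □

**Theorem 2.2** (Totally positive configurations)**.** *Let $v_1,\dots,v_N\in\mathbb R^d$, with $N\ge d\ge2$, generate a pointed cone $C$. Suppose that $\det(v_{i_1},\dots,v_{i_d})>0$ whenever $i_1<\dots<i_d$. Then $\operatorname{hd}(C)=\underline{\operatorname{hd}}(C)=d$.*

*Proof.* On $\mathbb R^N$ define

$$p(w)=\sum_{i_1<\dots<i_d}\det(v_{i_1},\dots,v_{i_d})\,w_{i_1}\cdots w_{i_d},\qquad \pi(w)=\sum_iw_iv_i.$$

Purbhoo [15] proves that, for a full-rank matrix with nonnegative maximal minors, this polynomial has no zero with all $\operatorname{Im}w_i>0$. Hence $p$ is hyperbolic in direction $\mathbf 1$. It is positive on the open orthant, so its cone $K$ contains $\mathbb R^N_+$. Thus $C\subseteq\pi(K)$.

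Any $d$ generators are independent, so a facet of $C$ contains exactly $d-1$ of them, indexed by a set $I$. Choose the sign of $y_I=\pm\det(v_I,\cdot)$ so that $y_I\ge0$ on $C$. Then

$$\Big(\prod_{i\in I}\partial_i\Big)p(w)=\sum_{j\notin I}|\det(v_I,v_j)|\,w_j=y_I(\pi w).$$

The coordinate vectors lie in $K$, so the left side is nonnegative on $K$. All facet inequalities therefore hold on $\pi(K)$, and $\pi(K)=C$.

For the lower bound, fix a facet $I$, an index $j\notin I$, and $\tau>0$. Apply Lemma 2.1 to the list consisting of $(v_i)_{i\in I}$ and $\tau v_j$. Testing with $y_I$ gives $\mu_j=1$. For $i\in I$, let $y$ define the other facet through $I\setminus\{i\}$. Then $y(v_i)>0$ and

$$\mu_i\ge\frac{y(v_i)}{y(v_i)+\tau y(v_j)}.$$

Letting $\tau\downarrow0$ gives $\underline{\operatorname{hd}}(C)\ge d$. □

*Proof of Theorem 1.1(a).* For a polygon, take $v_i=(1,x_i)$ with the vertices $x_i$ in counterclockwise order. For a cyclic polytope, the minors are Vandermonde determinants. A proper three-dimensional cone is a limit of cones over inscribed polygons. □

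## 3 From a lift to a section

In this section and the next, all implied constants are absolute. Identify $\mathbb R^{1+D}$ with the dual of the space of polynomials of degree at most six on $\mathbb R^{19}$. Then $\{1\}\times M$ is the convex hull of the evaluations $\operatorname{ev}(v)$ over the unit ball $\mathbb B$. The norm of a polynomial is the Euclidean norm of its coefficients.

Let $P$ be within distance $\varepsilon<1$ of $M$, and write its cone as $\overline{\pi(K)}$ with $K$ of degree $d$. This cone is pointed, so $\pi$ annihilates the lineality space of $K$. We factor that space out, which makes each $|\cdot|_e$ a norm.

**Lemma 3.1** (Smoothing)**.** *There are a point $e\in\operatorname{int}K$, a $2\times19$ matrix $\Theta$ with orthonormal rows, and a $C^7$ map $X$ from the disc $\{|z|<1/2\}\subset\mathbb R^2$ into $K$ with the following properties. For all $x\in V$ and $|\alpha|\le7$,*

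$$\|\pi x\|=O(|x|_e),\qquad |\partial^\alpha X(z)|_e=O(d).\tag{4}$$

*For every polynomial $g$ on $\mathbb R^2$ of degree at most six,*

$$\langle\pi X(z),g\circ\Theta\rangle=g(z)+O(\varepsilon\|g\|).\tag{5}$$

*Proof.* Using a fine partition of $\mathbb B$, choose a measurable map $u:\mathbb B\to\operatorname{int}K$ with finitely many values and

$$\|\pi u(v)-\operatorname{ev}(v)\|\le3\varepsilon.$$

We normalize in the spirit of [1]. Let $e$ maximize $p$ on the convex hull of the values of $u$. First-order optimality and (2) show that the eigenvalues of each $u(v)$ sum to at most $d$. They are positive, so $|u(v)|_e\le d$.

We have $\|\pi e\|=O(1)$. If $|x|_e\le1$, then $\pi(e+x)$ and $\pi(e-x)$ lie in the cone over $P$ and sum to $2\pi e$. Since $P$ is bounded by an absolute constant, both have norm $O(1)$. This is the first estimate in (4).

Extend $u$ by zero to $\mathbb R^{19}$. The norm $|\cdot|_e$ is Euclidean, so Plancherel's theorem gives $\int|\hat u|_e^2=O(d^2)$, independently of $\dim V$. For uniformly random $\Theta$, polar coordinates give

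$$\mathbb E\int_{\mathbb R^2}|\zeta|^{17}\,|\hat u(\Theta^{\mathsf T}\zeta)|_e^2\,d\zeta=O\Big(\int_{\mathbb R^{19}}|\hat u|_e^2\Big)=O(d^2).$$

Fix a $\Theta$ for which the inner integral is $O(d^2)$. On $|\zeta|\le1$, use $|\hat u|_e=O(d)$. On $|\zeta|>1$, use Cauchy–Schwarz and the integrability of $|\zeta|^{-3}$ there. Together these give

$$\int_{\mathbb R^2}(1+|\zeta|)^7\,|\hat u(\Theta^{\mathsf T}\zeta)|_e\,d\zeta=O(d).$$

The slice integral $z\mapsto\int_{\Theta v=z}u(v)$ has Fourier transform $\hat u(\Theta^{\mathsf T}\zeta)$. It therefore agrees almost everywhere with a $C^7$ function whose derivatives through order seven are $O(d)$.

Divide this function by the volume of the slice of $\mathbb B$, which is a constant multiple of $(1-|z|^2)^{17/2}$. The quotient $X$ satisfies (4) on $|z|<1/2$. For almost every $z$, it is the average of $u$ over a slice on which $g\circ\Theta=g(z)$. This gives $X(z)\in K$ and (5) almost everywhere, and continuity gives both everywhere. □

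Put $J=\{0,2,4,5,6\}$ and $\gamma(t)=(t^j)_{j\in J}\in\mathbb R^J$. Identify $f\in\mathbb R^J$ with the polynomial $f(t)=\langle f,\gamma(t)\rangle$.

**Lemma 3.2.** *If $\varepsilon^{1/7}<1/4$, there is a hyperbolicity cone $Q\subset\mathbb R^J$ of degree $d$ whose interior contains $\gamma([-2,2])$, and a number $\tau=O(d\varepsilon^{1/7})$, such that*

$$\langle f,m\rangle\ge-\tau\|f\|\,\|m\|\qquad\text{whenever }m\in Q\text{ and }f\ge0\text{ on }\mathbb R.\tag{6}$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega=e^{2\pi i/5}$. For real $\rho$ with $|\rho|<1/2$, average $X$ over a regular pentagon:

$$Y(\rho)=\frac15\sum_{k=0}^4X(\rho\omega^k)\in K.$$

A Taylor monomial $z^a\bar z^b$ survives this average only if $a\equiv b\pmod5$. When $a+b\le6$, this forces $a+b\in J$. By (4) there are vectors $A_j\in V$ with

$$\Big|Y(\rho)-\sum_{j\in J}\rho^jA_j\Big|_e=O(d|\rho|^7).$$

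Set $\delta=\varepsilon^{1/7}$ and define a linear map $T:\mathbb R^J\to V$ by

$$Tm=\sum_{j\in J}\delta^jm_jA_j+c_1d\delta^7m_0\,e.$$

If the absolute constant $c_1$ is large enough, the last term dominates the Taylor remainder. Then, for $|t|\le2$,

$$T\gamma(t)\in\operatorname{int}K,\qquad |T\gamma(t)-Y(\delta t)|_e=O(d\delta^7).\tag{7}$$

Thus $p\circ T$ is hyperbolic of degree $d$, and its cone $Q=T^{-1}K$ contains $\gamma([-2,2])$ in its interior.

To prove (6), let $g_j(z)=|z|^j$ for even $j\in J$ and $g_5(z)=\operatorname{Re}z^5$. These polynomials satisfy $g_j(\rho\omega^k)=\rho^j$. Define $\Pi:V\to\mathbb R^J$ by

$$(\Pi x)_j=\delta^{-j}\langle\pi x,g_j\circ\Theta\rangle.$$

By (4), (5) and (7), we have $\Pi T\gamma(t)=\gamma(t)+O(d\delta)$ for $|t|\le2$. This arc spans $\mathbb R^J$, so

$$\|\Pi T-I\|=O(d\delta).\tag{8}$$

Suppose $f\ge0$ on $\mathbb R$, and put $G=\sum_jf_j\delta^{-j}g_j$. The value $G(z)$ lies between $f(|z|/\delta)$ and $f(-|z|/\delta)$, so $G\ge0$ on $\mathbb C$. The functional $G\circ\Theta$ is therefore nonnegative on $\{1\}\times M$. Its norm is $O(\delta^{-6}\|f\|)$, so it is at least $-O(\delta\|f\|)$ on $\{1\}\times P$. Hence

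$$\langle f,\Pi x\rangle\ge-O(\delta\|f\|)\,(\Pi x)_0\qquad(x\in K).$$

Take $x=Tm$ and apply (8). □

## 4 The degree of the section

Let $\Gamma$ be the cone generated by $\gamma([-2,2])$. We follow a polynomial curve that runs along the boundary of $\Gamma$ and then enters its interior.

**Lemma 4.1.** *Let $Q\subset\mathbb R^J$ be a hyperbolicity cone of degree $d\ge1$ whose interior contains $\gamma([-2,2])$. If (6) holds with $\tau>0$, then $\tau\ge\exp(-O(\sqrt d))$.*

*Proof.* For $|\rho|\le1/2$, put $\sigma(\rho)=\gamma(1)+\gamma(\rho)$ and

$$f_\rho(t)=(t-1)^2(t-\rho)^2\big[(\rho+(1+\rho)t)^2+\rho t^2\big].$$

Expansion shows that the coefficients of $t$ and $t^3$ vanish. So $f_\rho\in\mathbb R^J$ and $\langle f_\rho,\sigma(\rho)\rangle=0$. For $\rho\ne0$, these two coefficient conditions determine the quadratic factor up to scale.

Fix $m_*\in\operatorname{int}\Gamma$, and let $\lambda(\rho)>0$ be the least eigenvalue of $\sigma(\rho)$ relative to $m_*$. A ball of fixed radius about $m_*$ lies in $\Gamma\subseteq Q$, so $\lambda(\rho)=O(1)$.

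For $\rho>0$, the polynomial $f_\rho$ is nonnegative on $\mathbb R$. Since $m_*$ is interior to $\Gamma$, we have $\langle f_\rho,m_*\rangle=\Omega(\|f_\rho\|)$. Applying (6) to $\sigma(\rho)-\lambda(\rho)m_*\in Q$ gives

$$\lambda(\rho)=O(\tau)\qquad(0<\rho\le1/2).\tag{9}$$

For $\rho<0$, the quadratic factor is positive at $t=0$ and negative at $t=-\rho/(1+\rho)\in(0,1]$. Thus $f_\rho$ changes sign on $[-2,2]$. A functional supporting $\Gamma$ at $\sigma(\rho)$ would be nonnegative on this interval, with double zeros at $1$ and $\rho$. It would be a nonzero multiple of $f_\rho$, which is impossible. Hence $\sigma(\rho)\in\operatorname{int}\Gamma$.

The distance from $\sigma(\rho)$ to $\partial\Gamma$ is a fixed positive, continuous, semialgebraic function on $[-1/2,0)$. It is therefore bounded below by a constant times $|\rho|^a$, for an absolute $a>0$. Since $\Gamma\subseteq Q$,

$$\lambda(-\rho)=\Omega(\rho^a)\qquad(0<\rho\le1/2).\tag{10}$$

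Let $q$ be the hyperbolic polynomial of $Q$, and set

$$r(\rho)=\frac{q(\sigma(\rho))}{D_{m_*}q(\sigma(\rho))}=\Big(\sum_i\lambda_i(\sigma(\rho))^{-1}\Big)^{-1}.$$

Then $\lambda/d\le r\le\lambda$. By (9) and (10), there is a number $\kappa=O(d\tau)$ such that

$$r(-\rho)/r(\rho)\ge(2\rho)^a/\kappa\qquad(0<\rho\le1/2).$$

If $\kappa\ge1$, the lemma follows. Otherwise,

$$\int_{\kappa^{1/a}/2}^{1/2}\log\frac{r(-\rho)}{r(\rho)}\,\frac{d\rho}{\rho}\ \ge\ \frac{\log^2(1/\kappa)}{2a}.\tag{11}$$

The rational function $r$ has at most $12d$ zeros and poles in $\mathbb C$, counted with multiplicity. One at the origin contributes nothing to the left side of (11). One at $\zeta\ne0$ contributes at most

$$\int_0^\infty\log\frac{\rho+|\zeta|}{|\rho-|\zeta||}\,\frac{d\rho}{\rho}=\frac{\pi^2}{2}.$$

Therefore $\log^2(1/\kappa)=O(d)$, which proves the lemma. □

*Proof of Theorem 1.1(b).* Let $d=\operatorname{hd}(P)$ be finite. For small $\varepsilon$, Lemmas 3.2 and 4.1 give

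$$d\,\varepsilon^{1/7}\ge\exp(-O(\sqrt d)),$$

so $d=\Omega(\log^2(1/\varepsilon))$. The remaining values of $\varepsilon$ are covered by $d\ge1$, after decreasing $c$.

Suppose cones $C_j$ converge to the cone over $M$. For large $j$, the zeroth coordinate is bounded away from zero on the unit vectors of $C_j$. So the $C_j$ are cones over compact sets that converge to $M$ in Hausdorff distance, and $\operatorname{hd}(C_j)\to\infty$.

Finally, choose $N$ points forming an $O(N^{-1/19})$-net of $\mathbb B$. The convex hull of their moment vectors is within $O(N^{-1/19})$ of $M$. It has $N$ vertices, since the polynomial $|v-v_0|^2$ exposes the moment vector of $v_0$. □

## 5 Smooth bodies and quantum relative entropy

### 5.1 Positively curved bodies

**Theorem 5.1.** *Let $P\subset\mathbb R^{n+1}$ be a convex body whose boundary is $C^\infty$ with positive principal curvatures everywhere. Then $\underline{\operatorname{hd}}(P)<\infty$.*

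Such bodies are dense among all convex bodies. By Theorem 1.1(b), the bound cannot in general depend on the dimension alone.

*A cone with repeated blocks.* Put $k=n+1$. For $q>k$, let $K_q$ be the cone of positive semidefinite matrices of the form

$$U=\begin{pmatrix}A&&&X_1\\&\ddots&&\vdots\\&&A&X_q\\X_1^{\mathsf T}&\cdots&X_q^{\mathsf T}&B\end{pmatrix},$$

with all blocks of size $k\times k$. By the Schur complement formula, $\det U=(\det A)^{q-k}\Delta$, where

$$\Delta=\det\Big((\det A)B-\sum_jX_j^{\mathsf T}\operatorname{adj}(A)X_j\Big).$$

The polynomial $(\det A)\Delta$ has the same complex zeros as $\det U$. It is therefore hyperbolic with cone $K_q$. Its degree is $k(k+2)$, for every $q$. □

*Local factorization.* Near a boundary point, choose affine coordinates $(t,h)$ in which $P$ is given by $h\ge f_0(t)$, with $f_0(t)=|t|^2/2+O(|t|^3)$. Fix a smooth cutoff $\chi$ equal to one on $[-1,1]^n$. For small $r>0$, put

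$$g(t)=\chi(t/r)\big(f_0(t)-|t|^2/2\big),\qquad f(t)=|t|^2/2+g(t).$$

The functions $r^{-3}g(r\,\cdot)$ have a common compact support and uniform bounds on each derivative. Fourier inversion therefore gives a finite positive measure $\nu$ with

$$g(t)=\int\cos(\langle\xi,t\rangle+\vartheta(\xi))\,d\nu(\xi),\qquad\int|\xi|^2\,d\nu=O(r).$$

Take $r$ so small that the last integral is below one. We may also assume that $0\le f<r$ on $[-r,r]^n$, and that $P$ agrees with $\{h\ge f(t)\}$ in the box $R=[-r,r]^{n+1}$. Now

$$D^2f(x)[a,a]=\Big(|a|^2-\int\langle\xi,a\rangle^2d\nu\Big)+\int\langle\xi,a\rangle^2\big(1-\cos(\langle\xi,x\rangle+\vartheta)\big)\,d\nu,$$

and the first term is a positive semidefinite form in $a$. At $x=(1-\lambda)s+\lambda t$, the phase has the form $\alpha(s)+\beta(t)$, and

$$1-\cos(\alpha(s)+\beta(t))=\tfrac12\big|e^{-i\alpha(s)}-e^{i\beta(t)}\big|^2.$$

Let $\ell_s$ be the affine tangent to $f$ at $s$. Taylor's formula now expresses $f(t)-\ell_s(t)$ as an integral of kernels $\langle\xi,t-s\rangle^2(F(s)+G(t))^2$ with real $F,G$.

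Fix a finite set $S\subset[-r,r]^n$. An integral of vectors in a finite-dimensional convex cone lies in that cone. So there is a finite sum, which we pad with zeros to have $q>k$ terms, such that

$$f(t)-\ell_s(t)=\sum_{j=1}^q\langle\xi_j,t-s\rangle^2\big(F_j(s)+G_j(t)\big)^2\qquad(s,t\in S).$$

Put $b=(1,t)$ and $c_j=G_j(t)(\langle\xi_j,t\rangle,-\xi_j)$. Define $U_t$ by the blocks

$$A=bb^{\mathsf T},\qquad X_j=bc_j^{\mathsf T},\qquad B=\sum_jc_jc_j^{\mathsf T}.$$

It is a sum of $q$ positive semidefinite matrices of rank one, so $U_t\in K_q$. Let the vector $z_s$ have $j$th block $F_j(s)(-\langle\xi_j,s\rangle,\xi_j)$ and last block $(1,s)$. Then

$$z_s^{\mathsf T}U_tz_s=f(t)-\ell_s(t)\qquad(s,t\in S).\tag{12}$$

□

*Proof of Theorem 5.1.* For each such box, define

$$P_S=\big\{(x,h)\in R:\ \text{some }U\in K_q\text{ has }z_s^{\mathsf T}Uz_s=h-\ell_s(x)\text{ for all }s\in S\big\}.$$

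The cone over $P_S$ is a linear image of a section of $K_q\times\mathbb R_+^{2k}$, which has degree $k(k+4)$. By (12), $P_S$ contains $(t,f(t))$ for every $t\in S$. It is contained in $R\cap\{h\ge\max_{s\in S}\ell_s(x)\}$, and this set converges to $P\cap R$ as $S$ becomes dense.

Cover $\partial P$ by $m$ boxes. The closed convex hulls of the corresponding $m$ sets $P_S$ converge to $P$. Taking the product of the lifting cones shows that they have degree at most $mk(k+4)$. □

### 5.2 Quantum relative entropy

Let $Q_n$ be the closed epigraph of $E(X,Y)=\operatorname{tr}X(\log X-\log Y)$ over pairs of real positive definite $n\times n$ matrices. It is not semialgebraic and has no hyperbolic lift [12, Section 6.2]. The semidefinite approximations in [4] grow in size with the accuracy.

**Theorem 5.2.** *For every $n\ge1$, $\underline{\operatorname{hd}}(Q_n)=2n+1$.*

*Proof.* For matrices $U,W$ with $n$ rows and any number of columns, consider the polynomial

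$$p=\det X\det Y\,\big(t'-\operatorname{tr}U^{\mathsf T}X^{-1}U-\operatorname{tr}W^{\mathsf T}Y^{-1}W\big)$$

of degree $2n+1$. This is a two-matrix version of the polynomial in [12, Section 6.1].

Let $(x_i,a_i)$ and $(y_j,b_j)$ be orthonormal eigenpairs of $X$ and $Y$. Then $p$ is the determinant of the symmetric arrow matrix with diagonal $(x_i,y_j,t')$ and border $(|U^{\mathsf T}a_i|,|W^{\mathsf T}b_j|)$. Adding $s(I,I,1)$ to $(X,Y,t')$ adds $sI$ to that matrix. So $p$ is hyperbolic, with open cone $\{X,Y\succ0,\ p>0\}$.

We use the resolvent form of relative entropy, as in [11]. Taylor's formula for $x\log x$ gives

$$E(X,Y)-\operatorname{tr}(X-Y)=\int_0^1(1-s)\sum_{i,j}\frac{(a_i^{\mathsf T}(X-Y)b_j)^2}{sx_i+(1-s)y_j}\,ds.$$

Minimizing entry by entry in the two eigenbases shows that, for $0<s<1$, the sum equals

$$\min\big\{s\operatorname{tr}U^{\mathsf T}X^{-1}U+(1-s)\operatorname{tr}W^{\mathsf T}Y^{-1}W:\ sU+(1-s)W^{\mathsf T}=X-Y\big\}.$$

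Replace the integral by a midpoint Riemann sum. Concatenate the rescaled matrices $U,W$ from all the nodes, and put $t'=t-\operatorname{tr}(X-Y)$. This gives a lift of degree $2n+1$ for the closed epigraph of the approximation. The approximations are convex and converge locally uniformly on positive definite pairs. Their closed epigraphs therefore converge to $Q_n$.

For the lower bound, take the diagonal section of $Q_n$. Substitute $y_i=e^Ry_i'$ and $t=R(h-\sum_ix_i)$. The section becomes the closure of

$$\Big\{x,y'>0,\quad h\ge R^{-1}\sum_ix_i\log(x_i/y_i')\Big\}.$$

As $R\to\infty$, this converges to $\mathbb R_+^{2n+1}$. The coordinate vectors of this orthant force every coefficient in (3) to equal one. Lemma 2.1 gives $\underline{\operatorname{hd}}(Q_n)\ge2n+1$. □

The value $2n+1$ is also the optimal barrier parameter [3]. By [12, Theorem 4.1 and Corollary 4.3], for $0<\varepsilon<1$, every finite sum in $Q_n$ therefore has an $\varepsilon$-sparsifier with at most

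$$\Big\lceil(2n+1)\,\frac{(1+\sqrt{1-\varepsilon^2})^2}{\varepsilon^2}\Big\rceil$$

summands. This is an explicit form of the $O(n/\varepsilon^2)$ bound in [12, Corollary 6.2], in the case without weight constraints.
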